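\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\begin{document}
\title{A Short Proof of Linear Convergence for the\\
Semi-Monotone Goldstein Line Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Linear Convergence of the Semi-Monotone Goldstein Line Search}
\institute{}
\maketitle

\begin{abstract}
Goldstein line searches select a step size by comparing the actual decrease of the objective with a predicted one. Shabani and Breu{\ss} introduced a semi-monotone search of this kind for convex non-smooth problems, and their main theorem asserts R-linear convergence in the strongly convex case. We give a short, self-contained proof. One subgradient inequality, evaluated at two points, bounds all three errors in the theorem by a multiple of the predicted decrease, and the line search realizes a fixed fraction of that decrease. The proof gives explicit constants and does not assume that the iterates converge. It also covers step sizes larger than one, where the original argument does not apply.
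\end{abstract}

\section{Introduction}

A line search has to exclude steps that are too long and steps that are too short. The Armijo condition \cite{arm} deals with the former. The Goldstein quotient \cite{Go}, which is the ratio of actual to predicted decrease, detects both, and Neumaier and Kimiaei \cite{NK} combined the two tests into one inequality for smooth problems. Shabani and Breu{\ss} carried this test over to sparse recovery \cite{SB23} and later relaxed it by means of earlier function values \cite{SB25}.

The setting of \cite{SB25}, and of this paper, is the problem
\begin{equation}\label{e:prob}
\min_{x\in\mathbb{R}^n}\; F(x)=f(x)+\mu c(x),
\end{equation}
where $f,c:\mathbb{R}^n\to\mathbb{R}$ are convex, $f$ is smooth, and $\mu>0$. The main result there, \cite[Theorem~3]{SB25}, states that if $f$ is strongly convex and the iterates converge to a minimizer, then the error in the objective, the distance to the minimizer and the length of the search direction decay R-linearly.

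\medskip\noindent
{\bf Contribution and relation to earlier work.}
The proof in \cite{SB25} uses an efficiency estimate in the sense of {\sc Warth \& Werner} \cite{WW}, a descent estimate from \cite{TY}, an epigraph reformulation, three properties of the proximal operator and an error bound. It then refers to a proof in \cite{SB23} for the rate itself. (We have not consulted that proof, and nothing below depends on it.) We replace this chain by two estimates for the predicted decrease $|\Delta_k|$:
\[
\text{a weighted sum of the three errors}\;\le\; C\,|\Delta_k|\;\le\; C'\big(F(x_k)-F(x_{k+1})\big).
\]
The complete proof consists of Lemma~\ref{l:one} and Theorems~\ref{t:gain} and~\ref{t:rate}. It needs no error bound, no non-expansiveness of the proximal operator and no first-order condition at the minimizer. Convergence of the iterates becomes a conclusion. The proof also closes a gap: the efficiency estimate of \cite{SB25} uses convexity of $c$ in a way that requires a step size at most one, and it can fail for longer steps (Example~\ref{x:long}).

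The tools are classical. Lemma~\ref{l:one} is the gradient mapping inequality of Nesterov \cite[Sect.~2.2.3]{Nes} and of Beck and Teboulle \cite[Lemma~2.3]{BT}, taken before the upper bound on $f$ is inserted, so that the proximal parameter is unrestricted. Nesterov also evaluates his inequality at the current point and at the minimizer. Obtaining a decrease from the product form of the test follows \cite{NK,SB25}. Comparing the decrease with the error in the objective goes back to Polyak \cite{Po}.

The closest linear rates for \eqref{e:prob} concern other step size rules: a fixed step \cite{KNS}, backtracking on the proximal parameter \cite{HPZ}, and Armijo backtracking from the unit step \cite{LW}. None of these rules moves beyond the proximal point. Compared with those analyses, we do not verify a separate proximal Polyak--{\L}ojasiewicz condition or optimize over comparison points on a segment, and the rates for the iterates and directions need no additional estimate.

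\section{Review of the Proximal Line Search}

We use the notation of \cite{SB25}, in particular $F_k=F(x_k)$ and $\nabla f_k=\nabla f(x_k)$. The iteration is
\begin{equation}\label{e:iter}
x_{k+1}=x_k+\alpha_kd_k,\qquad \alpha_k>0.
\end{equation}
Given parameters $0<\tau_{\min}\le\tau_k\le\tau_{\max}<\infty$, the direction $d_k$ is defined by
\begin{equation}\label{e:dir}
x_k+d_k=\operatorname*{argmin}_{y}\Big\{\mu\tau_kc(y)+\frac12\|x_k-\tau_k\nabla f_k-y\|^2\Big\},
\end{equation}
and the predicted change of the objective is
\begin{equation}\label{e:Delta}
\Delta_k=\nabla f_k^Td_k+\mu\big(c(x_k+d_k)-c(x_k)\big).
\end{equation}
Lemma~\ref{l:one} will show that $\Delta_k<0$ if $d_k\ne0$, and that $x_k$ is a minimizer if $d_k=0$. In the latter case the method stops, and we set $x_j=x_k$ and $\tau_j=\tau_k$ for $j>k$, so that $d_j=0$ and $\Delta_j=0$.

\section{The Semi-Monotone Step Size Conditions}

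The strategy of \cite{SB25} uses the reference value
\[
R_k=\eta_k\max_{0\le j\le m(k)}F_{k-j}+(1-\eta_k)F_k,
\]
with a weight $\eta_k\in[0,1]$ and a bounded memory length $0\le m(k)\le k$. We only need that $R_k\ge F_k$. For $d_k\neq0$, the Goldstein quotient and its relaxation are
\begin{equation}\label{e:quot}
\nu_k=\frac{F_{k+1}-F_k}{\alpha_k\Delta_k},\qquad
\lambda_k=\frac{F_{k+1}-R_k}{\alpha_k\Delta_k}.
\end{equation}
Fix $\theta>0$, and let $\nabla f$ be Lipschitz continuous with constant $L>0$. The conditions on the step size are
\begin{align}
\nu_k\,|1-\lambda_k|&\ge\theta,\label{e:test}\\
F_{k+1}-R_k&\ge\alpha_k\Delta_k-\frac L2\alpha_k^2\|d_k\|^2.\label{e:low}
\end{align}
These are conditions (16) and (19) of \cite{SB25}. They are the hypotheses of Theorem~1 there, and they enter Theorem~3 there through Remark~3. Example~\ref{x:short} shows that the rate is false without \eqref{e:low}. As in \cite{SB25}, the analysis concerns any sequence of steps satisfying the conditions, and not the existence or computation of such steps.

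\section{Convergence Analysis}

Throughout this section, the iterates are given by \eqref{e:iter} and \eqref{e:dir}, and \eqref{e:test} and \eqref{e:low} hold whenever $d_k\ne0$. Let $L'\ge0$ satisfy $(\nabla f(x)-\nabla f(y))^T(x-y)\ge L'\|x-y\|^2$ for all $x,y$. The value $L'=0$ is always allowed, and strong convexity means that we can take $L'>0$. Integrating $\nabla f$ along a segment gives the usual bounds
\begin{equation}\label{e:quad}
\frac{L'}2\|u\|^2\le f(x+u)-f(x)-\nabla f(x)^Tu\le\frac L2\|u\|^2.
\end{equation}

\subsection{Guaranteed Gain in the Objective}

The following lemma contains everything we use about the direction.

\begin{lemma}\label{l:one}
For all $u\in\mathbb{R}^n$,
\begin{equation}\label{e:key}
F(x_k+u)\ge F_k+\Delta_k+\frac{\|d_k\|^2-d_k^Tu}{\tau_k}+\frac{L'}2\|u\|^2.
\end{equation}
In particular, the choice $u=0$ gives
\begin{equation}\label{e:desc}
\Delta_k\le0,\qquad \|d_k\|^2\le\tau_k|\Delta_k|.
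\end{equation}
\end{lemma}
\begin{proof}
The optimality condition for \eqref{e:dir} says that $-\nabla f_k-d_k/\tau_k$ is a subgradient of $\mu c$ at $x_k+d_k$, that is,
\[
\mu c(x_k+u)\ge\mu c(x_k+d_k)+(\nabla f_k+d_k/\tau_k)^T(d_k-u).
\]
Add $f(x_k+u)\ge f(x_k)+\nabla f_k^Tu+\frac{L'}2\|u\|^2$ and use \eqref{e:Delta}. \qed
\end{proof}

Next we show that every step, whatever its length, gains a fixed fraction of the predicted decrease.

\begin{theorem}\label{t:gain}
Let $M=\max\{1,L\tau_{\max}/2\}$. Then, for all $k$,
\begin{equation}\label{e:gain}
\theta\,|\Delta_k|\le M\,(F_k-F_{k+1}).
\end{equation}
\end{theorem}
\begin{proof}
We may assume $d_k\ne0$. By \eqref{e:desc}, $\Delta_k<0$ and $\kappa_k:=L\|d_k\|^2/(2|\Delta_k|)\le M$. By $R_k\ge F_k$ and \eqref{e:test}, $\lambda_k\ge\nu_k>0$. We claim that
\begin{equation}\label{e:claim}
|1-\lambda_k|\le M\alpha_k.
\end{equation}
Dividing \eqref{e:low} by $\alpha_k\Delta_k$ gives $\lambda_k-1\le\kappa_k\alpha_k$, so it remains to bound $1-\lambda_k$. If $\alpha_k>1$, then $1-\lambda_k<1<M\alpha_k$. If $\alpha_k\le1$, then \eqref{e:quad} and convexity of $c$ give $F_{k+1}-F_k\le\alpha_k\Delta_k+\frac L2\alpha_k^2\|d_k\|^2$, and the same division yields $1-\lambda_k\le1-\nu_k\le\kappa_k\alpha_k$. This proves \eqref{e:claim}. By \eqref{e:test},
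\[
\theta|\Delta_k|\le M\nu_k\alpha_k|\Delta_k|=M(F_k-F_{k+1}),
\]
as required. \qed
\end{proof}

\begin{remark}
For $\alpha_k\le1$ the proof gives \eqref{e:gain} with $\kappa_k$ in place of $M$. This is the efficiency estimate of \cite[Theorem~1]{SB25},
\begin{equation}\label{e:eff}
(F_k-F_{k+1})\frac{\|d_k\|^2}{\Delta_k^2}\ge\frac{2\theta}{L}.
\end{equation}
From here on the step enters only through \eqref{e:gain}. Hence the results remain valid if $x_{k+1}$ is replaced by any point whose objective value is no larger.
\end{remark}

\subsection{Approaching Stationarity}

Although it is not needed for the rate, the global convergence result \cite[Theorem~2]{SB25} follows at once.

\begin{theorem}\label{t:stat}
Either $F_k\to-\infty$, or $\|d_k\|\to0$ and every accumulation point of $\{x_k\}$ minimizes $F$.
\end{theorem}
\begin{proof}
By \eqref{e:gain}, $\{F_k\}$ is non-increasing. If its limit is finite, then $\Delta_k\to0$ by \eqref{e:gain} and $d_k\to0$ by \eqref{e:desc}. For any $y$, put $u=y-x_k$ in \eqref{e:key}. Along a subsequence converging to $\bar x$, continuity of $F$ gives $F(y)\ge F(\bar x)$. \qed
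\end{proof}

\subsection{R-Linear Global Convergence}

We now prove \cite[Theorem~3]{SB25}, without its assumption that $\{x_k\}$ converges.

\begin{theorem}\label{t:rate}
Let $f$ be strongly convex with constant $L'>0$, and let $x^*$ be the minimizer of $F$. Put $e_k=F_k-F(x^*)$ and
\[
K=\frac M\theta\Big(1+\frac1{L'\tau_{\min}}\Big),\qquad
q=\sqrt{\frac K{K+1}}\in(0,1).
\]
Then, for all $k$, we have $e_{k+1}\le q^2e_k$ and
\begin{equation}\label{e:rate}
e_k\le e_0\,q^{2k},\qquad
\|x_k-x^*\|\le2\sqrt{\frac{Ke_0}{L'}}\;q^k,\qquad
\|d_k\|\le\sqrt{K\tau_{\max}e_0}\;q^k.
\end{equation}
\end{theorem}
\begin{proof}
Take $u=x^*-x_k$. By Young's inequality and \eqref{e:desc},
\[
\frac{d_k^Tu}{\tau_k}\le\frac{L'}4\|u\|^2+\frac{\|d_k\|^2}{L'\tau_k^2}
\le\frac{L'}4\|u\|^2+\frac{|\Delta_k|}{L'\tau_k}.
\]
Inserting this into \eqref{e:key} and applying \eqref{e:gain}, we obtain
\begin{equation}\label{e:all}
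e_k+\frac{L'}4\|x_k-x^*\|^2+\frac{\|d_k\|^2}{\tau_k}
\le\Big(1+\frac1{L'\tau_k}\Big)|\Delta_k|
\le K(e_k-e_{k+1}).
\end{equation}
Hence $0\le e_{k+1}\le e_k\le K(e_k-e_{k+1})$, which gives $e_{k+1}\le q^2e_k$ and $e_k\le e_0q^{2k}$. Each term on the left of \eqref{e:all} is therefore at most $Ke_0q^{2k}$, and \eqref{e:rate} follows. \qed
\end{proof}

\section{Two Examples}

The examples explain the form of Theorem~\ref{t:gain} and are not used in the proofs. In both, $n=1$, $f(x)=x^2/2$, $c(x)=|x|$ and $\mu=\tau_k=x_0=1$. Then $L=L'=1$, $x^*=0$ and $d_k=-x_k$. With $r_k=|x_k|$ we have $|\Delta_k|=r_k(1+r_k)$ and
\begin{equation}\label{e:nu}
\nu_k=1-\frac{\alpha_kr_k}{2(1+r_k)}\qquad\text{if }\alpha_k\le1.
\end{equation}

\begin{example}[Long steps]\label{x:long}
Take $R_k=F_k$, $\theta=1/5$ and $\alpha_k=3/2$, so that $x_k=(-1/2)^k$. Then
\[
\lambda_k=\nu_k=\frac{4+3r_k}{12(1+r_k)}\in\Big[\frac7{24},\frac13\Big).
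\]
Condition \eqref{e:test} holds because $\nu_k(1-\nu_k)\ge119/576>\theta$, and \eqref{e:low} holds because $\lambda_k<1$. However, the left side of \eqref{e:eff} equals $(F_k-F_{k+1})/(1+r_k)^2$, which tends to zero. So for long steps \eqref{e:eff} can fail with every positive constant on the right. Nor can such steps be avoided here: for $k\ge1$, a step size at most one would give $\nu_k|1-\nu_k|\le1/6<\theta$ by \eqref{e:nu}.
\end{example}

\begin{example}[Short steps]\label{x:short}
Take $\eta_k=1$, $m(k)=\min\{k,1\}$, $\theta=1/10$ and $\alpha_k=1/(k+2)$, so that $x_k=1/(k+1)$. By \eqref{e:nu}, $\nu_k\ge7/8$. For $k=0$ we have $\lambda_0=\nu_0=7/8$, and \eqref{e:test} holds. The gains
\[
G_k=F_k-F_{k+1}=\frac1{(k+1)(k+2)}\Big(1+\frac{x_k+x_{k+1}}2\Big)
\]
decrease with $k$. For $k\ge1$ it follows that $\lambda_k=\nu_k(G_{k-1}+G_k)/G_k\ge7/4$, and \eqref{e:test} holds again. The iterates converge to $x^*$, but not R-linearly. Thus \eqref{e:low} cannot be omitted.

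This sequence also satisfies $F_k-F_{k+1}\ge\frac12\|d_k\|^2$ and $\|x_k-x^*\|=\|d_k\|$. A gain of order $\|d_k\|^2$ and an error bound, as in Remark~3 and Lemma~2 of \cite{SB25}, therefore do not by themselves imply a linear rate. This is why we measure the gain by $|\Delta_k|$.
\end{example}

\section{Conclusion}

The convergence theorems for the semi-monotone Goldstein strategy follow from the subgradient inequality \eqref{e:key} and the scalar bound \eqref{e:claim}. In the strongly convex case these combine into the single estimate \eqref{e:all}. It gives a Q-linear rate for the objective values and R-linear rates for the iterates and directions, from any starting point and with no upper bound on the step sizes.

\end{document}
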